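# Self-calibration of anisotropic diffusion: d + 1 noise-free statistics of the local covariance determine a generic nonlinear mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic diffusion recovers $d\ge2$ independent parameters from a nonlinear mixture by inverting local covariances. Measurement noise enters these covariances and is usually removed by calibration. We show that, for a generic smooth mixing map, the data themselves determine the noise. Suppose that the data manifold and the measured covariances are given, and that the noise covariance is an arbitrary function of the state with values in a known linear space. If $d+1$ linear statistics, independent on the tangent spaces, are free of noise, then they determine the entire noise-free covariance, and hence the parameters up to a rigid motion. It does not matter which statistics they are. A pointwise method needs $d(d+1)/2$ of them. We also prove that the noise-free covariance is a rational function of finitely many derivatives of the data if and only if there are at least $d+1$ such statistics. In particular, any $d+1$ entries of the covariance matrix suffice generically, unless they all lie in one row.

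## 1. Introduction

High dimensional measurements are often governed by a few physical parameters whose effect on the instrument is unknown. Nonlinear independent component analysis (ICA) asks for the parameters $x\in\mathbb R^d$ given only observations $y=f(x)\in\mathbb R^D$. Singer and Coifman [2] made this problem well posed by letting the coordinates of $x$ be independent Itô processes. After rescaling, a short burst of observations has covariance proportional to $C=JJ^T$, where $J$ is the Jacobian of $f$. The inverse of $C$ is the Euclidean metric of the parameter space, and a diffusion kernel built on it yields the independent components. Kushnir, Haddad and Coifman [1] carried out this construction from a small reference set, extended it to new observations, and applied it to electromagnetic measurements of layered formations.

An instrument reports $C+\Sigma$, where $\Sigma$ is the covariance of its noise. In [1, Section 4.5] the noise is isotropic, and its level is measured beforehand at known parameter values. We ask whether this step can be dropped, even when the noise varies with the state and is correlated across channels. The question is how much of the local covariance must be trusted.

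The geometric constructions in [2–5] use the noise-free local covariance, and the identifiability theorems in [6,7] concern noise-free mixtures. The methods of [8,9] tolerate unknown noise, but they use entire distributions and assume that the noise is independent of the signal.

For second moments, the closest results come from factor analysis and matrix completion [10–12], which treat each covariance matrix separately. A parameter count then requires at least $Dd-d(d-1)/2$ noise-free entries. For diagonal noise this is Ledermann's bound. Even if the tangent space of the data manifold is known, $d(d+1)/2$ entries are required. When $D=d$, no unknown noise can be removed in this way.

We prove that the number needed is $d+1$ once neighboring covariances are used together.

- For every linear noise model that leaves $d+1$ independent statistics on the tangent spaces, a generic mixture is distinguished from all other smooth mixtures (Theorem 3.1). The noise is identified even if the parameters only split into two independent groups with unknown dynamics.
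- For independent scalar parameters and a noise space that does not depend on the state, a universal rational denoising formula exists exactly when this count reaches $d+1$ on a general tangent plane (Theorem 4.1). Its denominator is computed from the data and certifies uniqueness.
- Where the denominator does not vanish, one Gaussian increment at each of $m$ grid points recovers a smooth parametrization with error $O_P(m^{-1/2+\epsilon})$ (Corollary 4.3).

The proof starts from an idea of Connelly [13], related to weak defectivity in algebraic geometry [14]: if a generic configuration has a competitor with the same measurements, their linearizations must have the same range. We apply it to Taylor polynomials and count coefficients, in the spirit of Gromov's treatment of generic differential operators [15].

The main difficulty is that the noise model is arbitrary. The principal symbol of the linearization may then be singular at every frequency, as already happens for two instruments with independent noise. We compute the next symbol and show that, for suitable mixtures, it amounts to passing quadrics through prescribed points. Two lemmas on linear systems of quadrics then force any competitor to agree with the true model along two fixed covectors. This supplies new noise-free statistics, and a second application of the argument finishes the proof.

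Section 2 describes the model. Section 3 proves identifiability. Section 4 gives the denoising formula, its optimality and the extension error. Section 5 treats particular instruments. The longer proofs are in the appendices.

## 2. ICA of Itô processes with unknown noise

**Problem definition.** Throughout, $D\ge d\ge2$. The data manifold $Y\subset\mathbb R^D$ is the image of a compact connected smooth domain of $\mathbb R^d$ under a smooth embedding $f$. We write $u=f^{-1}:Y\to\mathbb R^d$. The parameters follow an Itô process whose diffusion matrix $a(x)$ is smooth and positive definite on $\mathbb R^d$.

We call $a$ *admissible* if each of its entries is independent of at least one coordinate. This holds whenever the parameters split into two or more independent groups. For independent scalar processes, monotone changes of the coordinates give $a=I$, as in [1,2]. A *model* is a pair $(u,a)$ with $a$ admissible.

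**Local covariance and the noise.** The noise-free covariance is $C=JaJ^T$. It is a symmetric tensor tangent to $Y$, and in local coordinates $t$ on $Y$ it reads

$$C=(Du)^{-1}\,a(u)\,(Du)^{-T}.\tag{1}$$

If a burst of duration $\delta$ is read with uncorrelated noise of covariance $\delta\Sigma$, the observed cloud has covariance $\delta M+o(\delta)$, where

$$M(y)=C(y)+\Sigma(y),\qquad \Sigma(y)\in\mathcal N(y).\tag{2}$$

Our data are $Y$ and $M$. The *noise model* $\mathcal N(y)$ is a known linear space of symmetric $D\times D$ matrices, depending smoothly on $y$. Nothing is assumed about the size or regularity of $\Sigma$.

Write $\langle h,M\rangle=\operatorname{tr}(hM)$. Each symmetric $h\perp\mathcal N(y)$ gives a noise-free statistic $\langle h,M\rangle=\langle h,C\rangle$, which depends only on the restriction of the quadratic form $h$ to $T_yY$. We call these restrictions *clean forms*. The dimension $n(y)$ of their space is the *clean rank*. For $D=d$ it is the codimension of $\mathcal N(y)$. If $\Sigma(y)$ is positive definite, then $M(y)$ and $T_yY$ alone determine $C(y)$ only when $n(y)=d(d+1)/2$.

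**Conventions.** A property holds for *generic* $u$ if it holds on a countable intersection of open dense sets of embeddings $Y\to\mathbb R^d$, in the $C^\infty$ topology. A point of a finite dimensional space is *general* if it lies outside a proper algebraic subset. A complex object is *real* if it is invariant under conjugation. An $r$-jet is a Taylor polynomial of degree $r$. We use standard facts on constructible sets and dominant maps [16], and the existence of piecewise smooth semialgebraic selections [17].

## 3. Removing the noise from the diffusion metric

**Theorem 3.1.** *Suppose that $n(y)\ge d+1$ on a dense subset of $Y$, and fix an admissible $a$. For generic $u$ the following holds. If $(\tilde u,\tilde a)$ is any model whose covariance satisfies $\tilde C(y)-C(y)\in\mathcal N(y)$ for all $y$, then $\tilde C=C$.*

*Thus $M$ determines both $C$ and $\Sigma$. If $a=\tilde a=I$, then $\tilde u=Ou+b$ for an orthogonal matrix $O$ and a vector $b$.*

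The competitor need not be generic or close to the true model. Once $C$ is known, the kernels of [1,2] can be built exactly as in the noise-free case.

### 3.1. Spaces of quadratic forms

Let $T=\mathbb C^d$. A *linear foliation* is an algebraic map $\eta\mapsto F(\eta)$, from a nonempty Zariski open set $\mathcal U\subset T$ to a Grassmannian of proper subspaces of $T$, such that

$$\eta\in F(\eta),\qquad F(\eta')=F(\eta)\quad\text{for }\eta'\in F(\eta)\cap\mathcal U.$$

Its *core* is $K=\bigcap_{\eta}F(\eta)$. The core has codimension at least two, because $K\subsetneq F(\eta)$ for $\eta\notin K$. We also set

$$\mathcal A_F=\{A\in\operatorname{End}T:\ A\eta\in F(\eta)\text{ for all }\eta\in\mathcal U\}.$$

By continuity, shrinking $\mathcal U$ changes neither $K$ nor $\mathcal A_F$. Let $S^2K$ denote the symmetric matrices with range in $K$.

**Lemma 3.2.** *Let $F$ be a real linear foliation with core $K$. For a general symmetric matrix $C$, the symmetric matrices in $\mathcal A_FC$ are exactly $\mathbb CC\oplus S^2K$.*

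Appendix A contains the proof.

For a space $\mathcal E$ of quadratic forms on $T$, put

$$\mathcal E_\eta=\{q\in\mathcal E:\ q\eta=0\}.$$

Let $\rho$ be the largest rank of the map $q\mapsto q\eta$, and let $\kappa=d-\rho$. For general $\eta$ the space $\mathcal E_\eta$ has its minimal dimension $\dim\mathcal E-\rho$. If this dimension is positive, the common kernel $F_{\mathcal E}(\eta)$ of the forms in $\mathcal E_\eta$ is a linear foliation. Indeed, $\eta'\in F_{\mathcal E}(\eta)$ implies $\mathcal E_\eta\subset\mathcal E_{\eta'}$, with equality when both dimensions are minimal.

Now let $\dim\mathcal E=d+1$, so that $\dim\mathcal E_\eta=\kappa+1$ for general $\eta$. We call $\mathcal E$ *factored* if $\kappa\ge1$ and, for general $\eta$, the forms in $\mathcal E_\eta$ have a common linear factor $\ell_\eta$.

**Lemma 3.3.** *Let $\dim\mathcal E=d+1$.*

*(i) If $\mathcal E$ is factored, then $\eta\mapsto\ker\ell_\eta$ is a linear foliation.*

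*(ii) Otherwise, choose general points $p_1,\dots,p_\kappa\in T$ successively, and put*

$$\mathcal E^0=\{q\in\mathcal E:\ q(p_l,p_l)=0\text{ for }l=1,\dots,\kappa\}.\tag{3}$$

*Then $F_{\mathcal E^0}$ and $F_{\mathcal E}$ have the same core.*

Appendix B contains the proof. We define $K(\mathcal E)$ to be the core of $\eta\mapsto\ker\ell_\eta$ in the factored case, and the core of $F_{\mathcal E}$ otherwise. The graph of $\mathcal E\mapsto K(\mathcal E)$ is constructible, and $K(\mathcal E)$ is real when $\mathcal E$ is.

### 3.2. The linearized operator and its symbols

We use the formal Cauchy–Kovalevskaya theorem in the following form. Symbols are obtained by replacing $\partial$ with $\xi$.

**Lemma 3.4.** *Let $\Lambda_1,\dots,\Lambda_n$ be linear differential operators from $\mathbb C[[t]]$ to $\mathbb C[[t]]^n$, of orders at most $e_1,\dots,e_n$. Suppose that their symbols of these orders are linearly independent at $t=0$ and some $\xi\ne0$. Then $(\psi_j)\mapsto\sum_j\Lambda_j\psi_j$ maps $\prod_j(\xi\cdot t)^{e_j}\mathbb C[[t]]$ bijectively onto $\mathbb C[[t]]^n$.*

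*Proof.* Choose coordinates with $\xi\cdot t=t_1$, and call the symbols $\sigma_j$. Then $\Lambda_j(t_1^{e_j}t^\beta)$ is a positive multiple of $t^\beta\sigma_j$, plus terms of the same degree with a higher power of $t_1$, plus terms of higher degree. The map is therefore block triangular with invertible diagonal blocks. □

Let $\mathcal E(t)$ be a smooth real bundle of quadratic forms near $t=0$, with frame $q_1,\dots,q_n$. Assume that $n\in\{d,d+1\}$ and that $\rho$ is constant.

Varying $u$ by $Du\,W$, for a vector field $W$, changes (1) by the Lie derivative $\mathcal L_WC$. For any symmetric tensor field $G$ we therefore define, with summation over repeated indices,

$$(L_GW)_e=\langle q_e,\mathcal L_WG\rangle=W^k\langle q_e,\partial_kG\rangle-2q_{e,ij}G^{ik}\partial_kW^j.\tag{4}$$

This expression is linear in $G$. Its principal symbol is $-2S(G\xi)$, where $S(\eta)v=(q_e(\eta,v))_e$. The matrix $S(\eta)$ has rank at most $\rho$, which may be less than $d$.

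To reach the missing directions, choose a $\rho\times\rho$ minor $\mu(t,\eta)$ of $S$ with $\mu(0,\cdot)\not\equiv0$. Let $v_1,\dots,v_\rho$ be the coordinate vectors indexing its columns. Since all larger minors vanish, Cramer's rule gives vectors $Z_1,\dots,Z_\kappa$, smooth in $t$ and homogeneous polynomials of degree $\rho$ in $\eta$, with

$$S(\eta)Z_j(t,\eta)=0\quad\text{for all }t,\eta.\tag{5}$$

Together with $v_1,\dots,v_\rho$ they form a basis wherever $\mu\ne0$.

Put $V^i=C^{ik}\partial_k$. If $Z_j=\sum_\beta z_\beta(t)\eta^\beta$, let $Z_j(t,V)=\sum_\beta z_\beta(t)V^\beta$, with the factors of $V^\beta$ in a fixed order. Define

$$\Lambda_i\psi=L_C(\psi v_i)\quad(i\le\rho),\qquad \Lambda_{\rho+j}\psi=L_C\big(Z_j(t,V)\psi\big)\quad(j\le\kappa).\tag{6}$$

The $e$-th component of $\Lambda_{\rho+j}$ is

$$\sum_\beta z^k_\beta\langle q_e,\partial_kC\rangle V^\beta-2\sum_\beta q_{e,ik}z^k_\beta V^iV^\beta-2\sum_\beta q_{e,ik}(V^iz^k_\beta)V^\beta.\tag{7}$$

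By (5), the middle sum would vanish if the $V^i$ commuted. It is thus a combination of products of one commutator $[V^i,V^l]$ with $\rho-1$ other vector fields. Hence $\Lambda_{\rho+j}$ has order at most $\rho$.

Let $\sigma_1(\xi),\dots,\sigma_d(\xi)$ be the symbols of (6) at $t=0$, of order $1$ for the first $\rho$ operators and of order $\rho$ for the others. They are polynomials in $\xi$, $C_0=C(0)$ and $C_1=(\partial_kC(0))_k$.

**Lemma 3.5.** *For general $(C_0,C_1)$ the following hold.*

*(i) The vectors $\sigma_1(\xi),\dots,\sigma_d(\xi)$ are independent for general $\xi$.*

*(ii) Let $n=d+1$. Suppose that a symmetric matrix $B_0$ satisfies $\langle q,B_0\rangle=0$ for all $q\in\mathcal E(0)$, and*

$$\det\big[\sigma_1(\xi),\dots,\sigma_d(\xi),S(B_0\xi)v\big]=0\quad\text{for all }\xi,v.\tag{8}$$

*Then the range of $B_0$ lies in $K(\mathcal E(0))$.*

Appendix C contains the proof.

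### 3.3. From the linearization to uniqueness

Set $r=2d^3$ and $n=d+1$. After translations, $u(0)=\tilde u(0)=0$. The $r$-jet of (1) is a rational function of the $(r+1)$-jet of $u$ and the $r$-jet of $a$. We represent jets by polynomials and allow complex coefficients, keeping $Du(0)$ and $D\tilde u(0)$ invertible. Fix $a$, and write $B=\tilde C-C$.

Call a jet $u$ *exceptional* for $\mathcal E$ if there are jets $\tilde u,\tilde a$, with $\tilde a$ admissible, such that

$$\langle q_e,B\rangle=O(|t|^{r+1})\ \text{ for all }e,\qquad \operatorname{range}B(0)\not\subset K(\mathcal E(0)).\tag{9}$$

By Chevalley's theorem this is a constructible condition, jointly in the jets of $u$, $a$ and the $q_e$.

**Proposition 3.6.** *Let $\mathcal E$ be a smooth real bundle of rank $d+1$ with constant $\rho$. Its exceptional jets lie in a proper algebraic subset.*

*Proof.* Suppose not. Then some irreducible component of the set of triples $(u,\tilde u,\tilde a)$ satisfying (9) projects dominantly to the space of jets $u$. On this component we may fix which coordinate each entry of $\tilde a$ omits. On a dense open part of it, the projection is a submersion.

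The map $u\mapsto(C_0,C_1)$ is also dominant. Indeed, $Du(0)$ prescribes $C_0$, and the second derivatives of $u$ prescribe the Christoffel symbols at $0$. We can therefore choose a point of submersion at which Lemma 3.5 applies.

Let $\nu_r=\binom{r+d}{d}$, and let $\mathcal I_G$ be the space of $r$-jets of $L_GW$ as $W$ varies. Then $\dim\mathcal I_G\le d\nu_{r+1}$.

At the chosen point, every variation of $u$ is matched by variations of $\tilde u$ and $\tilde a$ that preserve the equations in (9) to first order. So $\mathcal I_C$ is contained in the sum of three spaces: $\mathcal I_{\tilde C}$, the image of the variations of $\tilde a$, and a space of dimension at most $d$ accounting for fields with $W(0)\ne0$. Since $L_B=L_{\tilde C}-L_C$, the same sum contains $\mathcal I_B$. Hence

$$\begin{aligned}\dim(\mathcal I_C+\mathcal I_B)&\le d\nu_{r+1}+\frac{d(d+1)}2\binom{r+d-1}{d-1}+d\\&=\nu_r\Big(d+\frac{d^2}{r+1}+\frac{d^2(d+1)}{2(r+d)}+\frac d{\nu_r}\Big)<(d+1)\nu_r,\end{aligned}\tag{10}$$

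because the three fractions are at most $1/4$, $3/8$ and $1/8$.

Suppose the determinant (8), with $B_0=B(0)$, were nonzero for some $\xi,v$. Lemma 3.4, applied to $\Lambda_1,\dots,\Lambda_d$ and $\psi\mapsto L_B(\psi v)$, would give $\dim(\mathcal I_C+\mathcal I_B)=(d+1)\nu_r$, contrary to (10). So (8) holds, and Lemma 3.5(ii) contradicts (9). □

**Proof of Theorem 3.1.** We first choose countably many coordinate patches with dense union in $Y$. On each patch we require:

- a smooth bundle $\mathcal E$ of clean forms, of rank $d+1$ and with constant $\rho$;
- a smooth coframe $\alpha_1,\dots,\alpha_d$ such that $\alpha_1$ and $\alpha_2$ annihilate $K(\mathcal E(t))$.

The first requirement can be met because $n$ and $\rho$ are lower semicontinuous. For the second, partition the real Grassmannian into finitely many semialgebraic submanifolds on which $K$ is smooth of constant dimension. Their preimages are locally closed, so the interiors of the preimages have dense union. Finally, $K$ has codimension at least two.

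For $3\le k\le d$ consider also the bundle

$$\mathcal E^{[k]}=\alpha_1\cdot T^*Y+\mathbb R\,\alpha_2\alpha_k,\tag{11}$$

of rank $d+1$. Write $\eta_i=\alpha_i(\eta)$. If $\eta_1\ne0$, the map $q\mapsto q\eta$ is injective on $\alpha_1\cdot T^*Y$. So $\rho=d$ and $\kappa=0$ for this bundle, and $\mathcal E^{[k]}_\eta$ is spanned by

$$(\eta_1\alpha_2-\eta_2\alpha_1)(\eta_1\alpha_k-\eta_k\alpha_1).$$

It follows that $K(\mathcal E^{[k]})=\ker\alpha_1\cap\ker\alpha_2\cap\ker\alpha_k$.

All these choices are independent of $u$. Fix a point of a patch and one of the bundles. Include the value of $u$ in its jet, since the jet of $a$ depends on that value. The exceptional real jets then form a finite union of locally closed sets. This union has empty interior by Proposition 3.6, so it is nowhere dense. Evaluation of a jet is a continuous open map. Therefore a generic $u$ is non-exceptional for all the bundles at a countable dense set of points in every patch.

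Take such a $u$ and any competitor. The clean forms annihilate $B=\tilde C-C$. Hence $B\alpha_1=B\alpha_2=0$ on a dense subset of each patch, and by continuity on the whole patch. The bundles (11) therefore annihilate $B$ too, and the same reasoning gives $B\alpha_k=0$ for every $k$. Thus $B=0$ on $Y$.

If $a=\tilde a=I$, then $\tilde u\circ u^{-1}$ is a smooth map with orthogonal Jacobian on a connected domain, so it is a rigid motion. □

## 4. An extendable denoising formula

From now on $a=I$ and $\mathcal N$ does not depend on $y$. The noise $\Sigma(y)$ remains arbitrary in $\mathcal N$. We work on a piece of $Y$ that is a graph $y=(t,\phi(t))$ over the first $d$ channels. Every point has such a neighborhood after relabeling.

### 4.1. The formula and the exact threshold

Choose a basis $(h_e)$ of $\mathcal N^\perp$, and put $c_e(t)=\langle h_e,M\rangle$. The functions $\phi$ and $c=(c_e)$ are observed and are unaffected by the noise. Let $n_*$ be the clean rank on a general $d$-plane in $\mathbb R^D$.

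A *denoising formula* consists of a real polynomial $Q$ and a matrix $P$ of real polynomials, in the derivatives of $\phi$ and $c$ up to some order $R$, such that

$$Q[\phi,c]\;C=P[\phi,c]\tag{12}$$

for every smooth $(\phi,u)$. We require $Q[\phi,c]\ne0$ for at least one jet of $(\phi,u)$, and hence for a general jet.

**Theorem 4.1.** *A denoising formula exists if and only if $n_*\ge d+1$.*

Appendix D contains the proof. The polynomials depend only on $d$ and $\mathcal N$. Since (12) holds for all mixtures, uniqueness can be checked without a genericity assumption: wherever the observed value of $Q$ is nonzero, every model with $a=I$ that fits the data has $C=P/Q$.

Below the threshold, exact competitors exist under a mild condition.

**Proposition 4.2.** *Let $\phi$ and $u$ be analytic. Suppose that near $t=0$ the clean forms make up a bundle $\mathcal E$ of rank at most $d$, and that $\mathcal E(0)_\eta=0$ for some $\eta$. Let $\Sigma$ be continuous and positive definite. Then, near $0$, the same $M$ arises from a parametrization not congruent to $u$ and a positive definite noise covariance in $\mathcal N$.*

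The condition on $\mathcal E(0)$ holds for a general space of at most $d$ forms. Appendix E contains the proof.

### 4.2. Extension error

Formula (12) passes from noisy reference points to the parameters of any new point on the manifold. We state this for the Gaussian cloud model.

**Corollary 4.3.** *Let $n_*\ge d+1$. Suppose that $\phi$ and $u$ are smooth on a closed cube, that $Q[\phi,c]$ has no zero there, and that $\Sigma$ is bounded. At each of the $m$ points $t_i$ of a regular grid, observe $\phi(t_i)$ and one centered Gaussian vector $z_i$ with covariance $M(t_i)$, independently over $i$. For every integer $s>R+1$, Algorithm 1 gives*

$$\min_{O,b}\ \sup_t\|\hat u(t)-Ou(t)-b\|=O_P\Big(\big(\tfrac{\log m}{m}\big)^{\frac{s-R-1}{2s+d}}\Big),$$

*where the minimum is over rigid motions.*

The exponent tends to $1/2$ as $s\to\infty$. Appendix E contains the proof.

### 4.3. The algorithm

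**Algorithm 1.** Self-calibrating re-parametrization.

*Training stage:*

1. Find $P$ and $Q$ once for the noise model. For given bounds on order and degree, (12) is a linear system for their coefficients. Increase the bounds until a solution with $Q[\phi,c]\not\equiv0$ appears.
2. Compute $z_i^Th_ez_i$ at the reference points.
3. Divide the cube into cells of side $\lambda\asymp(\log m/m)^{1/(2s+d)}$. On each cell, fit polynomials of degree $s-1$ to these values and to $\phi(t_i)$ by least squares.
4. Insert the fits into $P/Q$ and its first derivatives. This gives $\hat C$ and estimates $\hat\Gamma^k_{ij}$ of the Christoffel symbols of $C^{-1}$.

*Testing stage:* Given a new point $t$, integrate $\partial_i\partial_j\hat u=\hat\Gamma_{ij}^k\partial_k\hat u$ as a linear ordinary differential system along the segment from the center $0$ of the cube to $t$. Start from $\hat u(0)=0$ and $D\hat u(0)=\hat C(0)^{-1/2}$.

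## 5. Application to multi-channel instruments

A common noise model specifies a set $H$ of entries at which $\Sigma$ vanishes. Entries are unordered pairs of channels, and diagonal entries are allowed.

**Corollary 5.1.** *The entries in $H$ admit a denoising formula if and only if $|H|\ge d+1$ and no channel belongs to all of them.*

*Proof.* We compute $n_*$ and apply Theorem 4.1. Clearly $n_*\le|H|$. If some channel belongs to every entry, the clean forms share a linear factor and $n_*\le d$.

Conversely, let $n_j$ be the clean rank on a general $j$-plane. If $n_j<|H|$, some nonzero $h\in\mathcal N^\perp$ vanishes on that plane. Adjoining a vector on which $h$ is nonzero shows that $n_{j+1}>n_j$. It is therefore enough to prove $n_2=3$.

We do this by assigning to each channel a linear form in two variables $\theta_1,\theta_2$. If all pairs in $H$ meet, they form a triangle, and we assign $\theta_1,\theta_2,\theta_1+\theta_2$ to its vertices. Otherwise choose two disjoint members of $H$, each minimal under inclusion. Assign $\theta_1$ to the channels of the first, $\theta_2$ to those of the second, and $\theta_1+\theta_2$ to the rest. The two members give $\theta_1^2$ and $\theta_2^2$. Any third member gives a form with a nonzero $\theta_1\theta_2$ coefficient. □

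**Instruments without redundant channels.** For $D=d$, Theorem 3.1 identifies the following state-dependent noise for generic mixtures.

| Noise | Clean rank | Condition |
|---|---|---|
| $\sigma(y)I$ with unknown $\sigma$ | $d(d+1)/2-1$ | $d\ge3$ |
| Uncorrelated channels with unknown variances | $d(d-1)/2$ | $d\ge4$ |
| Two instruments with $D_1,D_2\ge2$ channels, mutually uncorrelated and arbitrary within each | $D_1D_2$ | $d\ge5$ |
| $k$ calibrated channels, everything else arbitrary | $k(k+1)/2$ | $k(k+1)/2>d$ |

In the first two rows, Proposition 4.2 gives local competitors for smaller $d$. In the third row, even a linear model with one factor is unidentifiable, since the two groups of loadings can be rescaled reciprocally. A generic nonlinear model with $d$ factors is nevertheless identified. The symbol is singular at every frequency in that row, and also in the fourth when $k<d$.

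The Earth models discussed in [1] have up to six parameters. For six parameters, Corollary 5.1 asks for 7 trusted entries, where pointwise recovery needs at least 21. Whether a particular electromagnetic forward map has $Q\ne0$ must be checked separately.

**Corruption at unknown positions.** The trusted entries need not be known in advance. Let $Q_H$ be the denominator associated with $H$.

**Corollary 5.2.** *Suppose that, for every set $H$ of $D+1$ entries, $Q_H$ is nonzero on a dense set for the true model. Suppose that at each point $M$ differs from $JJ^T$ in fewer than $D(D-1)/4$ entries, whose positions and values are arbitrary. Then no other covariance field $\tilde J\tilde J^T$ of a smooth parametrization has this last property.*

*Proof.* Two such fields agree at each point in at least $D+1$ entries. These cannot all lie in one row. The closed sets on which the fields agree on a given $H$ form a finite cover, so their interiors have dense union. On each interior, (12) shows that the fields coincide wherever $Q_H\ne0$. Continuity finishes the proof. □

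## 6. Conclusion

Independence of the parameters ties neighboring local covariances together strongly enough to separate them from unknown noise. For generic smooth mixtures, any $d+1$ independent noise-free statistics determine the diffusion metric. This is also the exact threshold for a rational denoising formula.

The results concern second moments in the small-cloud limit and linear noise models. We have no useful bound on the order or degree of the formula, so Algorithm 1 is not claimed to be computationally practical. Below the threshold we exclude a formula in all cases, but construct exact competitors only under the hypotheses of Proposition 4.2.

## Appendix A. Proof for Lemma 3.2

Write $\mathcal A=\mathcal A_F$. Every $A\in\mathcal A$ preserves each $F(\eta)$, because $F(\eta)\cap\mathcal U$ spans $F(\eta)$. So $\mathcal A$ is an algebra with identity.

The inclusion $\mathbb CC\oplus S^2K\subset\mathcal AC$ holds for all invertible $C$. The dimension of $\{A\in\mathcal A:AC=CA^T\}$ is upper semicontinuous in $C$. It thus suffices to prove equality for one $C$. Suppose that equality fails for every real positive definite $C$, and put $g=C^{-1}$.

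For each $g$ there is then a real $g$-self-adjoint $A\in\mathcal A$ such that no $A-\lambda I$ has range in $K$. At least two eigenspaces of $A$ are not contained in $K$. The orthogonal projection $\pi$ onto one of them is a polynomial in $A$. So $\pi\in\mathcal A$, and neither its range $T_1$ nor its kernel $T_2$ lies in $K$.

These conditions on $(g,\pi)$ are semialgebraic. We may therefore choose $\pi$ smoothly on an open set of $g$. Differentiating $g(\pi x,(I-\pi)y)=0$ at a point of this set, in any direction $\dot g$, gives

$$\dot g(x,y)+g(\dot\pi x,y)-g(x,\dot\pi y)=0\qquad(x\in T_1,\ y\in T_2),\tag{A.1}$$

with $\dot\pi\in\mathcal A$. This identity extends bilinearly to complex vectors.

For general $\eta$ we have $T_2\not\subset F(\eta)$. Hence

$$(I-\pi)\mathcal A\pi\eta\subset F(\eta)\cap T_2\subsetneq T_2.$$

Since a bound on rank is a closed condition, $(I-\pi)\mathcal Ax\ne T_2$ for every $x\in T_1$. So the closed set

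$$\Omega_1=\{([x],[y]):g(\mathcal Ax,y)=0\}\subset\mathbb PT_1\times\mathbb PT_2$$

projects onto $\mathbb PT_1$. In the same way, $\Omega_2=\{([x],[y]):g(x,\mathcal Ay)=0\}$ projects onto $\mathbb PT_2$.

These two sets meet. To see this, choose in each $\Omega_i$ an irreducible subvariety of dimension $\dim\mathbb PT_i$ that still projects onto $\mathbb PT_i$. Their homology classes are nonnegative combinations of products of linear subspaces. The first contains $[\mathbb PT_1\times\mathrm{pt}]$ with a positive coefficient, and the second contains $[\mathrm{pt}\times\mathbb PT_2]$ with a positive coefficient. Their intersection number is therefore positive.

At a common point, (A.1) gives $\dot g(x,y)=0$ for all symmetric $\dot g$. This is impossible for nonzero $x$ and $y$. □

## Appendix B. Proof for Lemma 3.3

**(i)** Write $\mathcal E_\eta=\ell_\eta G_\eta$, where $G_\eta$ is a space of linear forms of dimension at least two. The factor $[\ell_\eta]$ is unique, and is algebraic in $\eta$ on a Zariski open set $\mathcal U$. A vector lies in the kernel of a nonzero product of two linear forms exactly when both vanish on it. So $\ell_\eta$ and $G_\eta$ vanish at $\eta$.

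Given $w\in\ker\ell_\eta$, choose $0\ne\alpha\in G_\eta$ with $\alpha(w)=0$. Then $\ell_\eta\alpha\in\mathcal E_{\eta+sw}$ for all $s\in\mathbb C$. Whenever $\eta+sw\in\mathcal U$, the factor $[\ell_{\eta+sw}]$ is therefore $[\ell_\eta]$ or $[\alpha]$. These values of $s$ form a connected set containing $0$, so the factor is always $[\ell_\eta]$. This proves (i).

**(ii)** We first treat a single point condition.

*Claim. Let $\mathcal F$ be a space of quadratic forms such that, for general $\eta$, the space $\mathcal F_\eta$ has dimension at least two and no common factor. For general $p$, let $\mathcal F'=\{q\in\mathcal F:q(p,p)=0\}$. Then $F_{\mathcal F'}$ and $F_{\mathcal F}$ have the same core.*

The rational map $[\eta]\mapsto\mathcal F_\eta$ into a Grassmannian extends outside a subset of codimension at least two in $\mathbb PT$. Call the resulting vector bundle $\mathcal B$.

Consider the pairs $([\eta],p)$ such that all forms in $\mathcal B_\eta$ vanish at $p$. Over a general $\eta$ these $p$ have codimension at least two, and over every $\eta$ they have codimension at least one. The set of pairs therefore has codimension at least two. So for general $p$, the functional $q\mapsto q(p,p)$ is nonzero on $\mathcal B_\eta$ outside a subset of codimension at least two in $\mathbb PT$.

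Let $v$ lie in the core of $F_{\mathcal F'}$. Then $q\mapsto qv$ vanishes on the kernel of that functional, first for general $\eta$ and then by continuity. Hence

$$qv=q(p,p)\,\theta([\eta])\qquad(q\in\mathcal B_\eta),$$

where the covector $\theta$ is a regular function outside codimension two. Such a function on projective space is constant. Pairing with $\eta$ and using $q\eta=0$ shows that this constant covector annihilates every general $\eta$. Thus $\theta=0$, and $v$ lies in the core of $F_{\mathcal F}$. The reverse inclusion is immediate, and the claim follows.

Statement (ii) is trivial for $\kappa=0$. For $\kappa\ge1$, let $k\ge2$ be the largest rank of a form in $\mathcal E_\eta$ for general $\eta$, and let $q$ attain it. As $q$ is square-free, the only quadratic forms vanishing on its zero set are its multiples. So $\kappa$ suitable points of that zero set cut $\mathcal E_\eta$ down to $\mathbb Cq$. By semicontinuity, for general $(\eta,p_1,\dots,p_\kappa)$ the space $\mathcal E^0_\eta$ is a line spanned by a form of rank $k$.

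If $k\ge3$, this form is irreducible. After fewer than $\kappa$ point conditions, the remaining subspace of $\mathcal E_\eta$ contains it and has dimension at least two, so it has no common factor. Applying the claim $\kappa$ times proves (ii).

If $k=2$, all forms in $\mathcal E_\eta$ are reducible. Bertini's theorem [18] states that a linear system without fixed component, whose general member is reducible, is composed with a pencil. Here this means that all forms in $\mathcal E_\eta$ are polynomials in the same two linear forms. Any member of rank two then has kernel $F_{\mathcal E}(\eta)$. So $F_{\mathcal E^0}=F_{\mathcal E}$. □

## Appendix C. Proof for Lemma 3.5

Write $\mathcal E=\mathcal E(0)$ and identify $\mathbb C^n$ with $\mathcal E^*$. The annihilator of the range of $S(\eta)$ is $\mathcal E_\eta$. Put $\eta=C_0\xi$ and $g=C_0^{-1}$.

The symbols of the first two sums in (7) are linear in $C_1$. The symbol of the third does not depend on $C_1$, and we multiply it by an auxiliary variable $\tau$. Each $\sigma_{\rho+j}$ is now linear in $(\tau,C_1)$. Scaling $(\tau,C_1)$ affects neither the independence of the symbols nor the solutions of (8). It therefore suffices to prove the lemma for general $(\tau,C_0,C_1)$.

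**A special value.** Choose real general points $p_1,\dots,p_\kappa$, which are in particular independent, and then a general $C_0$. Set

$$\tau=0,\qquad \partial_kC^{ij}(0)=\sum_{l=1}^\kappa(gp_l)_k\,p_l^ip_l^j.\tag{C.1}$$

The commutators

$$[V^i,V^j]=(C^{im}\partial_mC^{jk}-C^{jm}\partial_mC^{ik})\partial_k$$

then vanish at $0$. Only the first sum in (7) contributes to the symbol, and

$$\sigma_{\rho+j}(\xi)(q)=\sum_l g\big(Z_j(0,\eta),p_l\big)\,q(p_l,p_l)\qquad(q\in\mathcal E).$$

The matrix $\big(g(Z_j,p_l)\big)$ is invertible for general $g$ and $\eta$. Indeed, a sum of squares of $\kappa$ general covectors pairs any two given $\kappa$-dimensional subspaces nondegenerately.

For general $\xi$, the annihilator of $\sigma_1,\dots,\sigma_d$ is therefore $\mathcal E^0_\eta$, with $\mathcal E^0$ defined by (3). Each general point imposes a new condition on a nonzero space of forms, so

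$$\dim\mathcal E^0_\eta=n-\rho-\kappa=n-d.$$

The symbols are thus independent at (C.1), and hence in general. This proves (i).

**The equations for $B_0$.** Let $n=d+1$ and $K=K(\mathcal E)$. Define $w(\xi)\in\mathcal E$ by

$$z(w(\xi))=\det[\sigma_1(\xi),\dots,\sigma_d(\xi),z]\qquad(z\in\mathcal E^*).$$

Any $\rho+1$ columns of $S(\eta)$ are dependent, so $w(\xi)\in\mathcal E_\eta$. Condition (8) becomes

$$w(\xi)\,B_0\xi=0\quad\text{for all }\xi.\tag{C.2}$$

We show that, for general $(\tau,C_0,C_1)$, this forces $B_0\in\mathbb CC_0\oplus S^2K$.

Suppose first that $\mathcal E$ is factored. By (i), for general $\xi$ the form $w(\xi)$ is nonzero and divisible by $\ell_\eta$. So (C.2) gives $\ell_\eta(B_0C_0^{-1}\eta)=0$. Lemmas 3.3(i) and 3.2 give the assertion.

Suppose next that $\mathcal E$ is not factored. Then (C.2) is a linear system for $B_0$, with coefficients polynomial in $(\tau,C_0,C_1)$, whose solutions always include $\mathbb CC_0\oplus S^2K$. At (C.1), the form $w(\xi)$ spans $\mathcal E^0_\eta$ for general $\xi$. There the system says that $B_0C_0^{-1}\in\mathcal A_{F_{\mathcal E^0}}$. By Lemmas 3.2 and 3.3(ii), its solutions are exactly $\mathbb CC_0\oplus S^2K$. Upper semicontinuity of the dimension gives the same equality in general.

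Thus $B_0=\lambda C_0+B'$ with $B'\in S^2K$. Fix a nonzero $q\in\mathcal E_\eta$ for one general $\eta$. In both cases $\langle q,B'\rangle=0$, while $\langle q,C_0\rangle\ne0$ for general $C_0$. Since $\langle q,B_0\rangle=0$, we obtain $\lambda=0$. □

## Appendix D. Proof for Theorem 4.1

**Sufficiency.** The clean forms are polynomials in $D\phi$. Choose $d+1$ of them that are independent for general $D\phi$, and let $\mathcal E$ be their span. On a Zariski open set of values of $D\phi$, the number $\rho$ is constant and $K(\mathcal E)$ is a rational function, because its graph is constructible. The coframe $\alpha_1,\dots,\alpha_d$ in the proof of Theorem 3.1 can therefore be taken rational in $D\phi$, with real coefficients.

Consider the complex jets $(\phi,u)$ that are exceptional for $\mathcal E$ or for one of the bundles (11). They form a constructible set. It is not dense, since by Proposition 3.6 its fiber over a general real jet $\phi$ is not dense. Choose a nonzero polynomial $\Delta$ in the jets of $(\phi,u)$ that vanishes on this set, wherever $\det Du=0$, and wherever the preceding choices are undefined or degenerate.

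Let $\mathcal R$ be the ring of complex polynomials in all derivatives of $\phi,u,\tilde u$, with $\Delta$ and $\det D\tilde u$ inverted. The entries of $B=\tilde C-C$ belong to $\mathcal R$. Let $\mathfrak I$ be the ideal generated by the $\langle q_e,B\rangle$ and all their derivatives.

By the definition of exceptional jets and the Nullstellensatz, the entries of $B\alpha_1$ and $B\alpha_2$ lie in $\sqrt{\mathfrak I}$. In a ring containing $\mathbb Q$, the radical of an ideal closed under differentiation is also closed under differentiation [19]. So all derivatives of these entries lie in $\sqrt{\mathfrak I}$. Applying the same argument to the bundles (11) puts every $B\alpha_k$, and hence $B$, in $\sqrt{\mathfrak I}$.

Only finitely many generators of $\mathfrak I$ are involved. Consequently, for some $R'$, the matrix $C(0)$ is constant on the fibers of the map

$$(j^{R'+1}\phi,\ j^{R'+1}u)\longmapsto(j^{R'+1}\phi,\ j^{R'}c)$$

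restricted to $\{\Delta\ne0\}$. Here $j^k$ denotes the $k$-jet at $0$.

In characteristic zero, a rational function that is constant on the general fibers of a map of irreducible varieties is a rational function on the image. Clearing denominators gives (12) with complex coefficients and $Q[\phi,c]\not\equiv0$. Taking real or imaginary parts gives a real formula.

**Necessity.** Suppose that $n_*\le d$ and that a formula exists. It remains valid when $\mathcal N^\perp$ is enlarged. Adding one form raises $n_*$ by at most one, so we may assume $n_*=d$.

Choose real polynomial maps $\phi,u$ with general jets. Then $Q\ne0$ at $0$, the clean forms make up a bundle of rank $d$ with constant $\rho$, and Lemma 3.5(i) holds. Fix $\xi$ at which the symbols are independent and $\mu(0,C_0\xi)\ne0$. Put $\ell=\xi\cdot t$.

Let $\chi$ range over a linear complement of $\ell\,\mathbb C[[t]]$. This complement is infinite dimensional because $d\ge2$. By Lemma 3.4 there is a solution of $\sum_j\Lambda_j\psi_j=0$, linear in $\chi$, with $\psi_1\equiv\chi$ modulo $\ell$ and every $\psi_{\rho+j}$ divisible by $\ell^\rho$. The formal vector field

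$$W=\sum_{i\le\rho}\psi_iv_i+\sum_{j\le\kappa}Z_j(t,V)\psi_{\rho+j}\tag{D.1}$$

satisfies $L_CW=0$.

The operators in (D.1) have orders $0$ and $\rho$, and their symbols $v_i$, $Z_j$ are independent. A second application of Lemma 3.4 shows that $W=0$ only if all $\psi_j$ vanish. Hence the formal kernel of $L_C$ is infinite dimensional.

Now differentiate (12) in the direction $Du\,W$, keeping $\phi$ fixed. If $L_CW=0$, then $c$ does not vary to first order, so $Q\,\mathcal L_WC=0$. Since $Q$ is invertible at $0$, the field $W$ is a formal Killing field of a flat metric. Such fields form a space of dimension $d(d+1)/2$, a contradiction. □

## Appendix E. Proofs for Proposition 4.2 and Corollary 4.3

**Proposition 4.2.** We may take $\eta$ real and nonzero. Add constant forms to an analytic frame of $\mathcal E$ until $q_1\eta,\dots,q_d\eta$ form a basis at $0$. Choose linear coordinates with $dt_1=C(0)^{-1}\eta$, and consider

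$$\big\langle q_e,(D\tilde u^TD\tilde u)^{-1}\big\rangle=\langle q_e,C\rangle,\qquad e=1,\dots,d.$$

At $D\tilde u=Du(0)$, the derivative of the left side with respect to $\partial_1\tilde u$ is $-2S(\eta)Du(0)^{-1}$, which is invertible. The system can therefore be solved analytically for $\partial_1\tilde u$.

For small $\epsilon>0$, the Cauchy–Kovalevskaya theorem gives a local solution with $\tilde u=(1+\epsilon)u$ on $\{t_1=0\}$. It stretches this hypersurface, so it is not congruent to $u$. All clean forms annihilate $\tilde C-C$, so $\tilde\Sigma=\Sigma+C-\tilde C$ lies in $\mathcal N$. Since $D\tilde u(0)\to Du(0)$ as $\epsilon\to0$, the matrix $\tilde\Sigma$ is positive definite near $0$ for small $\epsilon$. □

**Corollary 4.3.** The variables $z_i^Th_ez_i$ have means $c_e(t_i)$ and uniformly sub-exponential tails. We use the usual local polynomial argument [20].

Each cell contains on the order of $m\lambda^d$ points. After rescaling a cell to the unit cube, the normalized Gram matrix of the monomials tends to a fixed positive definite matrix. Each fitted coefficient is thus a weighted sum with weights $O((m\lambda^d)^{-1})$.

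By Taylor's theorem its bias is $O(\lambda^s)$. Bernstein's inequality and a union bound over the cells give deviations

$$O_P\Big(\sqrt{\log m/(m\lambda^d)}\Big)=O_P(\lambda^s).$$

All derivatives of $\phi$ and $c$ up to order $R+1$ are therefore estimated with uniform error $O_P(\lambda^{s-R-1})$.

The matrix $C$ and its Christoffel symbols are rational functions of these derivatives, with denominators bounded away from zero on the cube. They inherit the same error. After a rigid motion, $u(0)=0$ and $Du(0)=C(0)^{-1/2}$, and $u$ satisfies $\partial_i\partial_ju=\Gamma_{ij}^k\partial_ku$. Gronwall's inequality along segments gives the stated bound. □
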